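\documentclass[12pt]{article}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{mathrsfs}
\usepackage[margin = 2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\HM}{\mathscr{H}_M}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Near asymptotic consistency of conditional push-forward neural networks:
an elementary proof based on a majorant of the density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{conditional push-forward neural networks} (CPFN) of Franco and Tedesco
estimate a conditional law by maximizing a log-likelihood with a smoothing
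bandwidth $\eps$ and an offset $\delta$. Their main theorem bounds the asymptotic
$L^1$ error by $c_1\sqrt{\delta}+c_2\sqrt{\eps/\delta}$ once the radius $M$ of the
hypothesis class is large enough. We give a short proof that needs no transport
regularity, entropy estimates or Donsker theory. It compares the estimator with a
step function that samples from a majorant of the joint density, and it yields the
sharper bound $c_1\sqrt{\delta}+c_2\sqrt{\eps}$ under weaker assumptions. We also
show that one radius $M$ cannot always serve for all $\eps$ and $\delta$, and we
determine exactly when it can.
\end{abstract}

\section{Introduction}

One way to describe how a response $Y\in\R^q$ depends on covariates $X\in\R^d$ is
to learn a map $\varphi$ such that $\varphi(x,U)$, with $U$ a simple source of
noise, is distributed roughly as $Y\,|\,X=x$. \cite{franco2025} train such a map
by maximum likelihood, after adding noise of size $\eps$ to its output and a
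constant $\delta$ inside the logarithm. Their Theorem~1 states that, if the
hypothesis class is large enough, the density estimated from $n$ observations
satisfies
\begin{equation}
\label{eq:original}
\limsup_{n\to+\infty}\;\E_X^{1/2}\|f_{Y|X}-\hat f_{\eps,\delta,n,X}\|_{L^1(\Ys)}^2
< c_1\sqrt{\delta}+c_2\sqrt{\eps/\delta},
\end{equation}
where $\Ys$ is the support of $Y$ and $c_1,c_2$ do not depend on $\eps,\delta$.
The purpose of this paper is to prove that theorem by simpler means.

\paragraph{Literature review}
The only earlier argument for \eqref{eq:original} that we know of is the original
one, which has ten steps and three lemmas. It builds a Knothe--Rosenblatt map that
is smooth in $x$ and approximates it by networks in a Bochner space of
$C^k$-valued functions. It then controls the sampling error through bracketing
entropy and Donsker's theorem, and the smoothing bias through a boundary estimate
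on each conditional support.

Several related works contain ideas used below. \cite{zhou2021} prove consistency
for a neural conditional sampler with a different Kullback--Leibler objective,
starting from the generator supplied by the noise-outsourcing lemma. Likelihood
methods for generators with Gaussian noise are analyzed by \cite{kumar2024} and,
without covariates, by \cite{kwon2023}, who realize finite mixtures with a single
latent variable. \cite{norets2010} approximates conditional densities by mixtures
whose weights are the conditional probabilities of small cells; see
\cite{nguyen2026} for recent developments. We borrow this discretization. Norets
bounds the mixture from below by a local infimum of the density, which calls for
conditions on the conditional supports. We avoid these by taking the weights from
a majorant. Normalized majorants are themselves a familiar device in bracketing
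arguments \citep{ghosal2000}.

\paragraph{Our contribution}
We keep the classical plan followed by Franco and Tedesco: exhibit one good
competitor, apply a uniform law of large numbers, and pass from the
Kullback--Leibler divergence to the $L^1$ distance. The main change is the
competitor, which takes finitely many values and has its bias controlled by one
pointwise inequality. The sampling error requires only equicontinuity. Beyond
basic measure theory, the proof uses the strong law of large numbers, the
Arzel\`a--Ascoli and Weierstrass theorems, and universal approximation in the
supremum norm. It also replaces $\sqrt{\eps/\delta}$ by $\sqrt{\eps}$.

\paragraph{A note on the order of quantifiers}
In the statement of Franco and Tedesco, $\eps$ and $\delta$ are fixed first, the
radius $M$ of the hypothesis class is then taken large, and only $c_1,c_2$ are
declared independent of $\eps,\delta$. We prove this statement in full. Their
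argument aims at more, namely a single $M$ for all $\eps,\delta$, by way of the
smooth transport map in their Lemma~1. Both that lemma and the stronger statement
fail for the uniform law on a disk. Proposition~\ref{prop:radius} shows this, and
it proves the stronger statement in all the cases where it is true. These include
every case in which the smooth transport map exists.

\paragraph{Outline of the paper}
Section~\ref{sec:method} recalls the estimator and explains the idea of the proof.
Section~\ref{sec:theory} states the results and Section~\ref{sec:conclusions}
concludes. Appendix~\ref{app:proof} contains the entire proof of the main theorem.
Appendix~\ref{app:aux} concerns only the choice of a single radius.

\section{Presentation of the approach}
\label{sec:method}

\subsection{Model design and training}
A CPFN of rank $r$ is a map $\varphi:\R^d\times\R^q\to\R^q$ with components
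\begin{equation}
\label{eq:cpfn}
\varphi_j(x,u)=\sum_{i=1}^r\phi_{i,j}(x)\,\psi_{i,j}(u),\qquad j=1,\dots,q,
\end{equation}
where $\phi$ and $\psi$ are feedforward networks with hidden activation $\rho$.
Let $\mathscr{A}_\rho(d,q)$ be the set of all such maps, of any rank, depth and
width. In particular, $\phi$ and $\psi$ may consist of one hidden layer followed
by an affine map. We call such networks \emph{shallow}.

Fix $\eps,\delta\in(0,1)$ and a probability density $\kappa$ on $\R^q$, and put
$\kappa_\eps(y)=\eps^{-q}\kappa(y/\eps)$. Let $U$ be uniform on $[0,1]^q$ and let
$Z$ have density $\kappa$, with $U$, $Z$ and $(X,Y)$ independent. For any Borel
map $F=F(x,u)$ with values in $\R^q$, the density of $F(x,U)+\eps Z$ and the
corresponding pointwise loss are
$$
p_F(x,y)=\int_{[0,1]^q}\kappa_\eps(y-F(x,u))\,du,
\qquad
\ell_F(x,y)=-\log\big(\delta+p_F(x,y)\big).
$$
Given \textit{iid} copies $(x_1,y_1),(x_2,y_2),\dots$ of $(X,Y)$, the training
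objective is
$$
\mathscr{L}_n^{\delta,\eps}(\varphi)=\frac1n\sum_{i=1}^n\ell_\varphi(x_i,y_i).
$$

\subsection{Smoothing a majorant: general idea}
The natural competitor is an exact sampler of $Y\,|\,X$. However, the noise
$\eps Z$ carries some of its mass out of the support, and the logarithm is
sensitive to the resulting deficit. We compensate for this in advance. Let $H$ be
a function whose value at each point dominates $f_{XY}$ throughout the reach of
the noise. Every average of $H$ against $\kappa_\eps$ then lies above $f_{XY}$,
even at the boundary. The only price for sampling from $H$ is its normalization,
and the mass of $H$ can be kept at $1+O(\eps)$.

The sampler need not be regular. The expected loss is continuous under $L^1$
approximation of the generator, and any single network lies in the hypothesis
class once $M$ is large.

\section{Theoretical analysis}
\label{sec:theory}
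We write $|\cdot|$ for both the Euclidean norm and Lebesgue measure. Let $k\ge1$
be an integer and let $A\subset\R^m$ be compact and convex with nonempty interior.
Following \cite{franco2025}, $C^k(A)$ consists of the maps $g=(g_i)_i$ with
Lipschitz derivatives up to order $k-1$, normed by
$$
\|g\|_{C^k(A)}=\sum_i\Big[\max_{|\alpha|\le k-1}\,\sup_A|D^\alpha g_i|
+\max_{|\alpha|=k-1}\operatorname{Lip}(D^\alpha g_i)\Big],
$$
where $|\alpha|$ is the order of the multi-index $\alpha$. By convexity,
$\operatorname{Lip}(g)\le\sqrt m\,\|g\|_{C^k(A)}$.

\subsection{Near asymptotic consistency}
Let $\Ss$ be the support of $(X,Y)$. Its projections $\Xs$ and $\Ys$ are, under
our first assumption, the supports of $X$ and $Y$.

\begin{assumption}\label{as:support}
The set $\Ss$ is compact and convex and has interior points. The pair $(X,Y)$ has
a density $f_{XY}$ that vanishes outside $\Ss$ and whose restriction to $\Ss$
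belongs to $C^k(\Ss)$.
\end{assumption}

\begin{assumption}\label{as:kernel}
The density $\kappa$ is Lipschitz on $\R^q$ and vanishes outside $[-1,1]^q$.
\end{assumption}

\begin{assumption}\label{as:rho}
The activation $\rho$ has $k$ continuous derivatives and is not a polynomial.
\end{assumption}

\noindent The hypothesis class of radius $M\ge1$ is
$$
\HM=\Big\{\varphi\in\mathscr{A}_\rho(d,q)\;:\;
\int_{[0,1]^q}\|\varphi(\cdot,u)\|_{C^k(\Xs)}\,du<M\Big\}.
$$
Let $\hat\varphi_n$ be any element of $\HM$ with
$\mathscr{L}_n^{\delta,\eps}(\hat\varphi_n)\le\inf_{\HM}\mathscr{L}_n^{\delta,\eps}+1/n$,
and set $\hat f_{\eps,\delta,n,x}=p_{\hat\varphi_n}(x,\cdot)$. The symbol $\E_X$
denotes integration against the law of $X$, with the sample held fixed.

\begin{theorem}[Near asymptotic consistency]
\label{thm:main}
Under Assumptions~\ref{as:support}--\ref{as:rho} there are constants $c_1,c_2>0$,
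depending only on the law of $(X,Y)$, with the following property. For all
$\eps,\delta\in(0,1)$ there is a deterministic $M_0$ such that, for every $M>M_0$,
almost surely
$$
\limsup_{n\to+\infty}\;\E_X^{1/2}\|f_{Y|X}-\hat f_{\eps,\delta,n,X}\|_{L^1(\R^q)}^2
< c_1\sqrt{\delta}+c_2\sqrt{\eps}.
$$
\end{theorem}

The bound tends to zero however $\eps$ and $\delta$ do, whereas
\eqref{eq:original} needs $\eps/\delta\to0$. Since $\Ys\subset\R^q$ and
$\eps<\eps/\delta$, the original result follows at once.

\begin{corollary}[Theorem 1 of Franco and Tedesco]
\label{cor:original}
With the same constants and for the same values of $M$, inequality
\eqref{eq:original} holds almost surely.
\end{corollary}

\begin{remark}[Comparison of the assumptions]
\cite{franco2025} also require that $k>(d+q)/2$, that $f_{XY}>0$ on $\Ss$, and
that $\kappa$ be infinitely differentiable. Their assumptions therefore imply
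ours.
\end{remark}

\subsection{The radius of the hypothesis class}
Call a radius $M$ \emph{uniformly admissible} if there are constants $c_1,c_2$ for
which \eqref{eq:original} holds almost surely, with this same $M$, for every
$\eps,\delta\in(0,1)$.

\begin{proposition}
\label{prop:radius}
Let Assumptions~\ref{as:support}--\ref{as:rho} hold.
\begin{itemize}
\item[(i)] $M$ is uniformly admissible if and only if there are $\varphi_j\in\HM$
such that $(X,\varphi_j(X,U))$ converges to $(X,Y)$ in distribution.
\item[(ii)] $M$ is uniformly admissible if there is a Borel map $G$ such that
$(X,G(X,U))$ has the law of $(X,Y)$ and
$\int_{[0,1]^q}\|G(\cdot,u)\|_{C^k(\Xs)}\,du<M$.
\item[(iii)] If $d=q=1$ and $(X,Y)$ is uniform on the closed unit disk, then no
$M$ is uniformly admissible.
\end{itemize}
\end{proposition}

\begin{remark}
The law in (iii) satisfies the assumptions of \cite{franco2025} for every $k\ge2$.
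By (ii) and (iii), it admits no transport map of the kind asserted in their
Lemma~1. The proof of that lemma, like their Step~8, takes $f_X$ to be bounded
away from zero on $\Xs$, whereas here $f_X(x)=\frac2\pi\sqrt{1-x^2}$. Our argument
uses no such lower bound.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}
The consistency theorem for CPFNs follows from an explicit competitor and an
elementary compactness argument. Sampling from a majorant removes the need for a
regular transport map, and it decouples the bandwidth from the offset in the error
bound. Like the original result, Theorem~\ref{thm:main} is asymptotic in $n$ and
concerns the loss with exact integration in $u$. We have not estimated how fast
$M_0$ must grow when no radius is uniformly admissible.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}
Steps 1--3 construct the competitor. Step~4 is the standard finite-net proof of a
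uniform law of large numbers \citep[cf.][Section 2.4]{vaart1996}. Step~5 is a
variant of Lemma~3 in \cite{franco2025}, which we obtain from the usual Hellinger
computation \citep[cf.][Section 2.4]{tsybakov2009}.

Let $\Lambda$ bound both the supremum and the Lipschitz constant of $f_{XY}$ on
$\Ss$, and let $\lambda=\operatorname{Lip}(\kappa_\eps)$. For a Borel map
$F:\Xs\times[0,1]^q\to\R^q$, define
$$
K(F)=\E\log\frac{f_{Y|X}(Y|X)}{\delta+p_F(X,Y)}
=\E\log f_{Y|X}(Y|X)+\E\,\ell_F(X,Y).
$$
Both terms are finite, because $\ell_F$ is bounded, $|\log a|\le a+1/a$, and
\begin{equation}
\label{eq:moments}
\E\,f_{Y|X}(Y|X)\le\Lambda|\Xs|,\qquad \E\big[1/f_{Y|X}(Y|X)\big]\le|\Ys|.
\end{equation}
Since the logarithm is $\delta^{-1}$-Lipschitz on $[\delta,+\infty)$, any two such
maps satisfy
\begin{equation}
\label{eq:lipschitz}
|\ell_F(x,y)-\ell_{F'}(x',y')|
\le\frac\lambda\delta\Big(|y-y'|+\int_{[0,1]^q}|F(x,u)-F'(x',u)|\,du\Big).
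\end{equation}

\paragraph{Step 1} \textit{Let $\tau=\sqrt q\,\eps$. There are a Borel function
$H\ge0$ on $\R^{d+q}$ and a constant $C$, depending only on the law of $(X,Y)$,
such that}
\begin{equation}
\label{eq:majorant}
H(s')\ge f_{XY}(s)\quad\text{whenever }|s-s'|\le\tau,
\qquad\qquad \int H\le1+C\eps.
\end{equation}

\begin{proof}
Let $\Ss_\tau$ be the closed $\tau$-neighborhood of $\Ss$, and set
$$
H=(f_{XY}+\Lambda\tau)\,\mathbf 1_{\Ss}+\Lambda\,\mathbf 1_{\Ss_\tau\setminus\Ss}.
$$
The first property holds by the choice of $\Lambda$. Next, $\Ss$ contains a closed
ball with some center $s_0$ and radius $R>0$. By convexity,
$$
\Ss_\tau\subseteq\Ss+\tfrac\tau R(\Ss-s_0)=s_0+\big(1+\tfrac\tau R\big)(\Ss-s_0).
$$
As $\eps<1$, it follows that
$\int H\le1+\Lambda|\Ss|\big[\tau+(1+\tau/R)^{d+q}-1\big]\le1+C\eps$.
\end{proof}

\paragraph{Step 2} \textit{There is a Borel map $G$, taking finitely many values,
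such that $K(G)\le C\eps$.}

\begin{proof}
For $x\in\Xs$ let $m(x)=\int H(x,z)\,dz$, which is positive because $H>0$ on
$\Ss_\tau$. Partition the projection of $\Ss_\tau$ onto $\R^q$ into nonempty Borel
sets $Q_1,\dots,Q_N$ of diameter at most $\delta/\lambda$, and pick $z_j\in Q_j$.
The weights
$$
w_j(x)=\frac1{m(x)}\int_{Q_j}H(x,z)\,dz
$$
sum to one. Set $G(x,u)=z_j$, where $j$ is the least index with
$u_1\le w_1(x)+\dots+w_j(x)$. Then $G(x,U)=z_j$ with probability $w_j(x)$.

For $z\in Q_j$ we have $\delta+\kappa_\eps(y-z_j)\ge\kappa_\eps(y-z)$. Hence, for
$(x,y)\in\Ss$,
\begin{align*}
\delta+p_G(x,y)&=\sum_{j=1}^N w_j(x)\big[\delta+\kappa_\eps(y-z_j)\big]\\
&\ge\frac1{m(x)}\int\kappa_\eps(y-z)H(x,z)\,dz\;\ge\;\frac{f_{XY}(x,y)}{m(x)}.
\end{align*}
The last inequality follows from \eqref{eq:majorant}, since $\kappa_\eps(y-z)=0$
unless $|y-z|\le\tau$. Therefore
\[
K(G)\le\E\log\frac{m(X)}{f_X(X)}\le\E\,\frac{m(X)}{f_X(X)}-1
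\le\int H-1\le C\eps.\qedhere
\]
\end{proof}

\paragraph{Step 3} \textit{There is $M_0$ such that $\inf_{\HM}K\le(C+1)\eps$ for
all $M>M_0$.}

\begin{proof}
The law of $(X,U)$ has compact support, so polynomials are dense in its $L^1$
space by the Weierstrass theorem. Each monomial is a product $x^\alpha u^\beta$.
Shallow networks with a continuous nonpolynomial activation approximate every
continuous function uniformly on compact sets (\citealp{leshno1993};
\citealp[Theorem 3.1]{pinkus1999}). Approximating the factors $x^\alpha$ and
$u^\beta$ in this way, and placing the networks in parallel, gives a map of the
form \eqref{eq:cpfn}. Thus some $\varphi_*\in\mathscr{A}_\rho(d,q)$ satisfies
$$
\E|\varphi_*(X,U)-G(X,U)|\le\eps\delta/\lambda.
$$
By \eqref{eq:lipschitz}, $K(\varphi_*)\le K(G)+\eps\le(C+1)\eps$. Since
$\varphi_*$ has $k$ continuous derivatives on $\R^{d+q}$, the number
$M_0=1+\int_{[0,1]^q}\|\varphi_*(\cdot,u)\|_{C^k(\Xs)}\,du$ is finite, and
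$\varphi_*\in\HM$ for all $M>M_0$.
\end{proof}

\paragraph{Step 4} \textit{For every $M\ge1$, almost surely
$\limsup_nK(\hat\varphi_n)\le\inf_{\HM}K$.}

\begin{proof}
The functions $\ell_\varphi$, $\varphi\in\HM$, are uniformly bounded. By
\eqref{eq:lipschitz}, they share the Lipschitz constant
$\lambda(1+\sqrt d\,M)/\delta$ on the compact set $\Xs\times\Ys$. By the
Arzel\`a--Ascoli theorem, this family has a finite $\eta$-net in the supremum norm
for every $\eta>0$. Put
$$
\Delta_n=\sup_{\varphi\in\HM}
\big|\mathscr{L}_n^{\delta,\eps}(\varphi)-\E\,\ell_\varphi(X,Y)\big|.
$$
The strong law of large numbers, applied to the members of the net, gives
$\limsup_n\Delta_n\le2\eta$ almost surely. Taking $\eta=1,\frac12,\frac13,\dots$
shows that $\Delta_n\to0$ almost surely. Finally, the definition of
$\hat\varphi_n$ gives $K(\hat\varphi_n)\le\inf_{\HM}K+2\Delta_n+1/n$.
\end{proof}

\paragraph{Step 5} \textit{Every Borel map $F$ satisfies
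$\E_X\|f_{Y|X}-p_F(X,\cdot)\|_{L^1(\R^q)}^2\le8K(F)+16\delta|\Ys|$.}

\begin{proof}
Fix $x$ with $f_X(x)>0$, and write $a=f_{Y|X}(\cdot\,|\,x)$, $b=p_F(x,\cdot)$ and
$t=\delta\mathbf 1_{\Ys}$. Using first $\log v\ge2(1-v^{-1/2})$ and then
$(\sqrt{b+t}-\sqrt b)^2\le t$, we obtain
\begin{align*}
a\log\frac a{b+t}\ge2a-2\sqrt{a(b+t)}
&=\big(\sqrt a-\sqrt{b+t}\big)^2+a-b-t\\
&\ge\tfrac12\big(\sqrt a-\sqrt b\big)^2+a-b-2t,
\end{align*}
where the left side is read as zero when $a=0$. Now $\int a=\int b=1$, so the
Cauchy--Schwarz inequality gives $\|a-b\|_{L^1}^2\le4\int(\sqrt a-\sqrt b)^2$.
Since $t=\delta$ wherever $a>0$, integration over $\R^q$ yields
$$
\int a\log\frac a{b+\delta}\ge\frac18\|a-b\|_{L^1}^2-2\delta|\Ys|.
$$
It remains to average over $x$.
\end{proof}

\noindent By Steps 3, 4 and 5, for every $M>M_0$ we have almost surely
$$
\limsup_{n\to+\infty}\;\E_X\|f_{Y|X}-\hat f_{\eps,\delta,n,X}\|_{L^1(\R^q)}^2
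\le16|\Ys|\,\delta+8(C+1)\,\eps.
$$
Since $\sqrt{v+w}<\sqrt v+\sqrt w$ for $v,w>0$, Theorem~\ref{thm:main} holds with
$c_1=4|\Ys|^{1/2}$ and $c_2=\sqrt{8(C+1)}$.\qed

\section{Auxiliary results on the radius}
\label{app:aux}
Here we prove Proposition~\ref{prop:radius}, with the notation of
Appendix~\ref{app:proof}. Neither Theorem~\ref{thm:main} nor
Corollary~\ref{cor:original} depends on this appendix.

\begin{proof}[Proof of (i)]
Let $M$ be uniformly admissible, and take $\delta_j\to0$ and $\eps_j=\delta_j^2$.
The right side of \eqref{eq:original} then tends to zero. Choosing a suitable
sample and sample size for each $j$, we find $\varphi_j\in\HM$ whose averaged
$L^1(\Ys)$ error at bandwidth $\eps_j$ tends to zero. The $L^1(\R^q)$ error is at
most twice as large, because we compare two probability densities and one of them
vanishes outside $\Ys$. Thus $(X,\varphi_j(X,U)+\eps_jZ)\to(X,Y)$ in total
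variation. Since $\eps_jZ\to0$, we get $(X,\varphi_j(X,U))\to(X,Y)$ in
distribution.

Conversely, let $\varphi_j$ be such a sequence and fix $\eps,\delta$. By the
equicontinuity in Step~4, we may assume that $p_{\varphi_j}\to p$ uniformly on
$\Xs\times\Ys$. The pairs $(X,\varphi_j(X,U)+\eps Z)$ have densities
$f_Xp_{\varphi_j}$ and converge in distribution to $(X,Y+\eps Z)$, whose density is
$$
\tilde f(x,y)=\int\kappa_\eps(y-z)f_{XY}(x,z)\,dz.
$$
Testing against continuous functions supported in $\Xs\times\Ys$ shows that
$f_Xp=\tilde f$ almost everywhere on that set. By \eqref{eq:majorant}, both
$f_{XY}$ and $\tilde f$ are at most $H$, so
\begin{equation}
\label{eq:bias}
\int(f_{XY}-\tilde f)_+\le\int(H-\tilde f)\le C\eps.
\end{equation}
We claim that, for $a>0$ and $b\ge0$,
\begin{equation}
\label{eq:log}
a\log\frac a{\delta+b}\le\delta a^2+2\log(1/\delta)\,(a-b)_+.
\end{equation}
Put $g=\delta+b$. The claim is trivial if $a\le g$. If $a>g$, it follows from
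\begin{align*}
a\log\frac ag=g\log\frac ag+(a-g)\log\frac ag
&\le(a-g)\Big(1+\log\frac a\delta\Big)\\
&\le(a-g)\big(\delta a+2\log(1/\delta)\big),
\end{align*}
where we applied $\log v\le v-1$ to $v=a/g$ and to $v=\delta a$. Take
$a=f_{Y|X}$ and $b=p$ in \eqref{eq:log}, and integrate against $f_X(x)\,dx\,dy$.
By \eqref{eq:moments} and \eqref{eq:bias},
$$
\inf_{\HM}K\le\lim_jK(\varphi_j)\le\Lambda|\Xs|\,\delta+2C\eps\log(1/\delta).
$$
As $\log(1/\delta)\le1/\delta$, Steps 4 and 5 give \eqref{eq:original} with
$c_1=(16|\Ys|+8\Lambda|\Xs|)^{1/2}$ and $c_2=4\sqrt C$.
\end{proof}

\begin{proof}[Proof of (ii)]
By (i), it suffices to approximate $G(X,U)$ in $L^1$ by variables $\varphi(X,U)$
with $\varphi\in\HM$. After a translation, $0$ is an interior point of $\Xs$. For
$\theta\in(0,1)$, the map $G(\theta x,u)$ is defined for $x$ in the neighborhood
$\theta^{-1}\Xs$ of $\Xs$. Extend it by zero to $\R^{d+q}$, and convolve it with a
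smooth probability density supported in a small ball around the origin. Call the
resulting smooth map $F$.

If the ball is small enough, then on $\Xs$ the function $F(\cdot,u)$ is an average
over $(\xi,v)$ of the functions $G(\theta(\cdot-\xi),u-v)$, with
$\theta(\Xs-\xi)\subset\Xs$. Each of these has $C^k(\Xs)$ norm at most that of
$G(\cdot,u-v)$. Hence
$$
\int_{[0,1]^q}\|F(\cdot,u)\|_{C^k(\Xs)}\,du
\le\int_{[0,1]^q}\|G(\cdot,u)\|_{C^k(\Xs)}\,du<M.
$$
Taking $\theta$ close to $1$ and then shrinking the ball makes $F-G$ arbitrarily
small in $L^1(\Xs\times[0,1]^q)$. Since $f_X$ is bounded, the same is true of
$\E|F(X,U)-G(X,U)|$.

On compact sets, $F$ is a uniform limit of polynomial maps, together with its
derivatives up to order $k$. Under Assumption~\ref{as:rho}, every smooth function
is a limit of shallow networks in the same sense \citep[Theorem 4.1]{pinkus1999}.
Applying this to the factors of each monomial, as in Step~3, gives CPFNs that
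converge to $F$ uniformly on $\Xs\times[0,1]^q$ with all derivatives up to order
$k$. These eventually belong to $\HM$.
\end{proof}

\begin{proof}[Proof of (iii)]
Suppose that $M$ is uniformly admissible, and take $\varphi_j$ as in (i). The
functions
$$
g_j(x)=\E\min\{|\varphi_j(x,U)|,1\},\qquad x\in[-1,1],
$$
are $M$-Lipschitz with values in $[0,1]$. Hence a subsequence converges uniformly
to an $M$-Lipschitz function $g$. Convergence in distribution gives
$\E[v(X)g(X)]=\E[v(X)|Y|]$ for every continuous $v$. Therefore, for $|x|<1$,
$$
g(x)=\E\big[\,|Y|\;\big|\;X=x\big]=\tfrac12\sqrt{1-x^2}.
$$
This function is not Lipschitz, a contradiction.
\end{proof}

\end{document}
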